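# The Complexity of Coordinate Ascent in Multi-Model MDPs of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate Ascent Dynamic Programming (CADP) computes a locally optimal Markov policy for a multi-model Markov decision process (MMDP). We ask how hard this computation can be when the numbers of states, actions, and models are fixed and only the horizon $T$ grows. First, on an open set of stationary discounted MMDPs with two states and two models, CADP needs at least $2^{T/2}$ iterations. Second, with time-dependent data, computing the output of CADP is PSPACE-complete for two states, two actions, and two models. Both results hold for the standard initialization. Third, finding any local maximum, by any method, is PLS-complete for three states, three actions, and two models.

## 1 Introduction

An MMDP describes uncertainty about an MDP by a distribution over finitely many models. Maximizing the average return over Markov policies is NP-hard [3, 4]. CADP, introduced by Su and Petrik [2] and presented in Chapter 2 of Su's dissertation [1], seeks a local maximum instead. Each iteration takes a number of arithmetic operations linear in $T$, and few iterations were needed in the reported experiments. The dissertation proves finite termination and mentions, without an example, that exponentially many iterations might be needed.

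The experiments in [1] hold each domain fixed and lengthen the horizon. This regime looks favorable. With two states and two models, everything that CADP uses about the past is summarized by two probabilities, and everything about the future by two value differences. *Does a fixed size make CADP fast, or at least make its local maxima easy to find?*

Our main contribution is to answer both parts negatively, the second under the assumption that PLS is not solvable in polynomial time. Table 1 lists the results. The size $(S,A,M)$ gives the numbers of states, actions, and models.

| Question | Size | Answer |
|---|---|---|
| Iterations on an open set of stationary MMDPs | $(2,11,2)$ | at least $2^{T/2}$ |
| Worst-case iterations | $(2,2,2)$ | $2^{\Theta(T)}$ |
| Computing the output of CADP | $(2,2,2)$ | PSPACE-complete |
| Computing any local maximum | $(3,3,2)$, $(2,3,3)$, $(2,2,4)$ | PLS-complete |
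| The same, with stationary transitions | $(12,9,2)$ | PLS-complete |

*Table 1: Complexity as the horizon grows.*

The size $(2,2,2)$ is the smallest nontrivial one. One action leaves no choice, one state decouples the time steps, and one model gives an ordinary MDP.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 treats stationary MMDPs, Section 5 the output of CADP, and Section 6 arbitrary local maxima.

## 2 Related Work

**Multi-model MDPs.** The closest work is the analysis of CADP in [1, 2]. The hardness results in [3, 4] concern global optima. We know of no earlier lower bound for CADP or for its local maxima.

**Policy iteration.** In ordinary MDPs, policy iteration can take exponential time [5], even with deterministic transitions [6]. Predicting its course under Dantzig's rule is PSPACE-complete [7], and superpolynomial lower bounds survive smoothing [8]. These constructions need a growing state space. With a fixed discount factor, Howard's policy iteration is strongly polynomial [9]. Theorem 4.1 rules out a similar guarantee for CADP.

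**Local search.** The class PLS was defined in [10]. PLS-completeness is known for local optima of single-player games with imperfect recall, given as unrestricted game trees [11]. Exponentially long ascents are known for finite-domain constraints of bounded treewidth [12, 13]. In those problems, dynamic programming still finds a global optimum efficiently. Theorem 6.1 shows that fixing the size of an MMDP offers no such escape.

**Techniques.** We borrow three ideas. Orponen [14] uses a counter with large weights to drive a computation in a symmetric threshold network. Krentel [15] and Schäffer and Yannakakis [16] alternate between two copies of a circuit. Packing constraints into the digits of one integer is familiar from subset-sum reductions. Our task is to carry out such computations through the few numbers that a small MMDP passes between time steps.

## 3 Framework: Multi-model MDPs

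**MMDPs.** Model $m$ has weight $\lambda_m$, transition probabilities $p_t^m$, and rewards $r_t^m$ for $t=1,\dots,T$. The initial distribution $\mu$ is common to all models. As in [3], the data may depend on $t$; otherwise we call them *stationary*. Discounting multiplies the reward at time $t$ by $\gamma^{t-1}$. Inputs are explicit tables of rational numbers in binary.

For a deterministic Markov policy $\pi$, let $\rho(\pi)$ be the expected total reward averaged over models. Let $q^\pi_{t,m}$ be the state-action value function in model $m$. Let $b^\pi_{t,m}(s)$ be the joint probability of model $m$ and state $s$ at time $t$. Changing only the action at $(t,s)$, from $a$ to $a'$, changes the return by

$$
\sum_m b^\pi_{t,m}(s)\big(q^\pi_{t,m}(s,a')-q^\pi_{t,m}(s,a)\big). \tag{1}
$$

A policy is a *local maximum* if no such change increases $\rho$.

**Algorithms.** Iteration $n$ of CADP visits $t=T,\dots,1$ and chooses

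$$
\pi^n_t(s)\in\arg\max_a\sum_m b^{\pi^{n-1}}_{t,m}(s)\,q^{\pi^n}_{t,m}(s,a). \tag{2}
$$

It stops when an iteration leaves $\rho$ unchanged. We let ties keep the current action, so its fixed points are exactly the local maxima. Weight-Select-Update (WSU) [3] makes one such pass with $\lambda_m$ in place of $b_{t,m}(s)$. The implementation in [1] starts CADP from the WSU policy.

In our constructions, before any perturbation, the actions differ in at most one state per time step. By (1), an iteration then sweeps backward through these choices, optimizing each with the others held fixed.

**Precision.** In Section 4, the constants in $O(\varepsilon)$ are absolute. In Sections 5 and 6, they are bounded by $2^{\mathrm{poly}}$ in the input length. There, an $\varepsilon$ with polynomially many bits gives any required accuracy $2^{-\mathrm{poly}}$.

## 4 Iteration Bound for Stationary MMDPs

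The following theorem shows that a single MMDP makes CADP slow at every horizon, and that perturbing it does not help.

**Theorem 4.1.** *There are a constant $\varepsilon>0$ and a stationary MMDP of size $(2,11,2)$, with discount factor $\gamma=10^{-3}$, that have the following property. Perturb its transition probabilities, undiscounted rewards, initial distribution, and model weights by at most $\varepsilon^2$ per entry, possibly differently at each time. For every $T\ge2$, CADP started from WSU performs at least $2^{T/2}$ iterations. Moreover, for every $n<2^{T/2}$, the return $\rho(\pi^n)$ is at least $10^{-3}$ below the final return.*

The actions are $0,\dots,10$. Define

$$
c(a)=3a+2\quad(a\le4),\qquad (c(5),\dots,c(10))=\left(-\tfrac12,0,\tfrac12,-\tfrac12,0,\tfrac12\right),
$$

$$
u(a)=\begin{cases}18a-\frac94a^2&a\le4,\\ \frac{13}{2}c(a)&a\ge5,\end{cases}
\qquad
\ell(a)=-\max\{a-4,0\}^2+\gamma u(a).
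$$

Both $\mu$ and $\lambda$ are uniform. The models, labeled $+$ and $-$, are

$$
\begin{aligned}
p^\pm(1\mid1,a)&=\tfrac12\pm\varepsilon c(a), & r^\pm(1,a)&=\ell(a)\pm(a-10)/\varepsilon,\\
p^\pm(1\mid2,a)&=\tfrac12, & r^\pm(2,a)&=0.
\end{aligned}
$$

Write $w_t=\pi_t(1)$, and set $w_0=6$ and $w_{T+1}=10$.

**Lemma 4.2.** *For a sufficiently small absolute constant $\varepsilon$, in every perturbed instance, the unique maximizer in (2) at state 1 is given by the table below. WSU follows its last row at every time.*

| Old $w_{t-1}$ | New $w_t$, given the new $w_{t+1}$ |
|---|---|
| 0 | 5 |
| 1 | 6 if $w_{t+1}\le3$, otherwise 7 |
| 2 | 8 |
| 3 | 9 if $w_{t+1}\le3$, otherwise 10 |
| 4 | 10 |
| 5 or 8 | 0 |
| 7 or 10 | 4 |
| 6 or 9 | 0 if $w_{t+1}\le4$; and $1,1,2,3,3,4$ for $w_{t+1}=5,6,7,8,9,10$ |

*Proof.* The probability $\beta_t^\pm$ of state 1 satisfies $\beta_{t+1}^\pm=\frac12\pm\varepsilon c(w_t)\beta_t^\pm+O(\varepsilon^2)$. Hence, uniformly in $t$,

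$$
b_{t,\pm}(1)=\tfrac14\big(1\pm\varepsilon c(w_{t-1})\big)+O(\varepsilon^2).
$$

Let $d_t^\pm$ be the value of state 1 minus that of state 2, divided by $\gamma^{t-1}$. Then $d_{T+1}^\pm=0$ and

$$
d_t^\pm=r^\pm(1,w_t)+O(\varepsilon^2)+O(\varepsilon)\,d_{t+1}^\pm .
$$

Backward induction gives $\varepsilon d_t^\pm=\pm(w_t-10)+O(\varepsilon)$, again uniformly. Therefore, up to a term independent of $a$,

$$
\gamma^{1-t}q_{t,\pm}(1,a)=\ell(a)\pm(a-10)/\varepsilon+\gamma c(a)(w_{t+1}-10)+O(\varepsilon).
$$

Up to such a term, the objective in (2), multiplied by $2\gamma^{1-t}$, is

$$
c(w_{t-1})\,a-\max\{a-4,0\}^2+\gamma\big[c(a)(w_{t+1}-10)+u(a)\big]+O(\varepsilon). \tag{3}
$$

For WSU, the same calculation replaces $c(w_{t-1})$ by $0$.

Consider the first two terms of (3). Their increment from $a-1$ to $a$ is $c(w_{t-1})$ minus $0,0,0,0,1,3,5,7,9,11$, for $a=1,\dots,10$ respectively. Their maximizers are thus exactly the actions listed in the relevant row, and every other action loses at least $\frac12$. The bracket varies by less than 200, so it only breaks ties.

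On $\{6,7\}$ and $\{9,10\}$, the bracket equals $c(a)(w_{t+1}-\frac72)$. On $\{0,\dots,4\}$, it equals $-(w_{t+1}-4-\frac32a)^2$ plus a constant. In each case it selects the stated action with a gap of at least $\frac14$. It remains to choose $\varepsilon$ so that the error in (3) is less than $\gamma/10$. ∎

*Proof of Theorem 4.1.* Set $N_T=1$, $N_{T-1}=4$, and $N_t=2N_{t+2}+4$. Suppose that $w_t=0$. We claim that, as long as $w_{t-1}\in\{6,9\}$, the action $w_t$ stays at most 3 for $N_t-1$ iterations and becomes 4 in the next.

For $t=T$ this is immediate. For $t=T-1$, the pair $(w_t,w_{t+1})$ becomes $(1,5),(2,7),(3,8),(4,10)$. For smaller $t$, put $N=N_{t+2}$. Lemma 4.2 and the inductive hypothesis give the following trajectory.

| Iteration | $w_t$ | $w_{t+1}$ | $w_{t+2}$ |
|---|---|---|---|
| $1$ | 1 | 5 | any |
| $2$ | 1 | 6 | 0 |
| $N+2$ | 2 | 7 | 4 |
| $N+3$ | 3 | 8 | 4 |
| $N+4$ | 3 | 9 | 0 |
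| $2N+4$ | 4 | 10 | 4 |

In the omitted iterations, $w_{t+2}\le3$ and the other two actions do not change. This proves the claim.

WSU returns $w=(0,\dots,0,4)$. Thus $w_1$ changes from 3 to 4 in iteration $N_1\ge2^{T/2}$. The update rule depends only on $w$, so every earlier iteration also changes $w$. Each change strictly increases $\rho$, so CADP does not stop earlier. By (3), the last change of $w_1$ gains at least $\frac12(\frac94-\frac15)\gamma>10^{-3}$. ∎

## 5 Computing the Output of CADP

With time-dependent data, CADP can carry out any polynomial-space computation in the smallest nontrivial MMDPs.

**Theorem 5.1.** *Given an MMDP of size $(2,2,2)$ and a pair $(t,s)$, it is PSPACE-complete to decide which action CADP, started from WSU, returns at $(t,s)$. The worst-case number of iterations at this size is $2^{\Theta(T)}$.*

We first show that CADP simulates a class of automata. We then construct an automaton that counts and, at each count, can advance a Turing machine.

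### 5.1 Monotone Sweep Automata

A *sweep automaton* has cells $1,\dots,L$ with states $u_k\in[q]=\{1,\dots,q\}$, fixed boundary values $u_0,v_{L+1}\in[q]$, and tables $f_k,g_k:[q]^3\to[q]$. A sweep visits $k=L,\dots,1$ and, at each cell, simultaneously sets

$$
u_k\leftarrow f_k(u_{k-1},u_k,v_{k+1}),\qquad v_k\leftarrow g_k(u_{k-1},u_k,v_{k+1}).
$$

We call $v_k$ the *message* sent to the left. The automaton is *monotone* if, for each fixed first argument, $f_k$ is nondecreasing in the lexicographic order of the other two. There is no restriction on $g_k$.

**Lemma 5.2.** *From a monotone sweep automaton and initial states $u^0_k$, one can construct in polynomial time an MMDP of size $(2,2,2)$ and horizon $O(Lq^3)$ with these properties.*

1. *The WSU policy encodes the initial states, and each CADP iteration performs one sweep.*
2. *CADP stops only at a fixed point of the automaton.*
3. *For each $k$ and $u$, a specified action of the output tells whether $u_k\ge u$.*

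*Proof.* **Step 1: a quadratic function.** We use bits $x_i$ arranged in layers $0,\dots,L+1$. Bit $i$ has coefficients $c_i,r_i,\ell_i$. Let $C_k$ and $R_k$ be the sums of $c_ix_i$ and $r_ix_i$ over layer $k$, with $C_{-1}=R_{L+2}=0$. For a small $\theta>0$, define

$$
F(x)=\sum_{k=1}^{L+1}\theta^kC_{k-1}R_k+\sum_i\ell_ix_i.
$$

The *gain* of a bit is the change in $F$ from switching it on. Bits in the same layer do not affect each other's gains. We specify $\ell_i$ by a *reference point* $(a_i,b_i)$, requiring the gain in layer $k$ to be

$$
\theta^k\big[r_i(C_{k-1}-a_i)+\theta c_i(R_{k+1}-b_i)\big]. \tag{4}
$$

Let $D=10q^4$ and $J=\{Du+v:u,v\in[q]\}$. Write $f_k(u,j)$ and $g_k(u,j)$, where $j\in J$ encodes the last two arguments. Put

$$
\delta_k=\theta^{2(L-k)+1},\qquad \chi_k(u,j)=f_k(u,j)+\delta_kj.
$$

By monotonicity, $\chi_k$ is strictly increasing in $j$. Say that layer $k$ *encodes* $u$ if $0\le C_k-u\le\delta_k\max J$. We want optimization of layer $k$, for $1\le k\le L$, to give

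$$
(C_k,R_k)=\begin{cases}
\big(\chi_k(u,j),\ Du+g_k(u,j)\big)&\text{if layer }k-1\text{ encodes }u\in[q]\text{ and }R_{k+1}=j\in J,\\
(u_k^0,\ 0)&\text{if }C_{k-1}=0.
\end{cases} \tag{5}
$$

Treat the second case as input $u=0$. Layer $k$ contains three kinds of bits.

- For each $u'\in[q]$ and each two consecutive elements $j^-<j^+$ of $J$, it contains a *pair*. Both bits have reference point $(u',j^+-\frac12)$ and coefficient $c=\frac12(\chi_k(u',j^+)-\chi_k(u',j^-))\ge\delta_k/2$. One has $r=q+g_k(u',j^+)-g_k(u',j^-)\ge1$, and the other has $r=-q$.
- For each $u'\in[q]$, it contains a *step bit* with reference point $(u'-\frac12,0)$.
- It contains one *anchor*, whose $\ell_i$ is large enough that its gain is always at least 1.

The intended values on input $(u,j)$ are as follows. Step bit $u'$ is on exactly when $u'\le u$. In a pair with $u'<u$, only the bit with positive $r$ is on. In a pair with $u'>u$, only the other bit is on. In a pair with $u'=u$, both bits are on if $j\ge j^+$, and both are off otherwise.

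For fixed $u\ge1$, these values give the increments in $j$ that (5) requires. Choose the anchor's $(c,r)$ to satisfy (5) for $u=0$. Then choose the step bits' coefficients successively to satisfy it for $u=1,\dots,q$ and $j=\min J$. The pairs contribute at most $2q^4$ in absolute value to $R_k$, so each step bit has $r\ge D-q-4q^4\ge1$. All $c_i$ and $r_i$ are bounded by a polynomial in $q$, uniformly over $\theta\le1$.

We now check the signs in (4). If $a_i\ne u$, the first term in the bracket has magnitude at least $\frac14$ and the second at most $\theta\,\mathrm{poly}(q)$. If $a_i=u$, the first has magnitude at most $\delta_{k-1}\mathrm{poly}(q)=\theta^2\delta_k\mathrm{poly}(q)$ and the second at least $\theta\delta_k/4$. A sufficiently small $\theta=1/\mathrm{poly}(q)$ therefore gives the intended values. Every gain has magnitude at least $\theta^{2L+2}/8$.

Layer 0 is a single anchor with $(c,r)=(u_0,0)$. Layer $L+1$ has only step bits, with $c=0$. They give $R_{L+1}=Du+v_{L+1}$ on input $u\in[q]$, and $R_{L+1}=0$ on input 0.

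By (5), one backward pass through the bits performs one sweep. In particular, $R_{k+1}$ returns the old state $u_k$ to layer $k$ together with the new message.

**Step 2: an MMDP.** Use one time step per bit, with $x_i$ the action at state 1. Both $\mu$ and $\lambda$ are uniform, and state 2 gives no reward. The two models exchange the roles of *writer* and *reader* from layer to layer. Let $\Lambda=2\max_i|c_i|$. At bit $i$ of layer $k$:

- The writer moves from state 1 to state 2 with probability $\varepsilon^{k+1}(\Lambda-2c_ix_i)$, and from state 2 to state 1 with probability $\varepsilon^{k+1}\Lambda$. Its reward at state 1 is $x_i(2\ell_i-\theta^kr_i\varepsilon^{-k})$.
- The reader keeps its state, except that it moves to a uniformly random state at the layer's last bit. Its reward at state 1 is $x_i\theta^kr_i\varepsilon^{-k}$.

The writer begins layer $k$ in the uniform distribution. Each bit increases its probability of state 1 by $\varepsilon^{k+1}(c_ix_i+O(\varepsilon))$. Hence, during layer $k$, that probability is $\frac12+O(\varepsilon^{k+1})$ for the writer and $\frac12+\varepsilon^k(C_{k-1}+O(\varepsilon))$ for the reader. Summing the rewards gives $2\rho=F+O(\varepsilon)$. For small $\varepsilon$, CADP therefore follows (5).

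To analyze WSU, let $d$ be the writer's value difference between states 1 and 2 just after bit $i$. Only rewards up to the end of layer $k+1$ contribute to $d$. Until the reset there, the state changes with probability $O(\varepsilon)$. Thus $\varepsilon^{k+1}d=\theta^{k+1}R_{k+1}+O(\varepsilon)$, and WSU prefers action 1 by

$$
\ell_i+\theta^{k+1}c_iR_{k+1}+O(\varepsilon).
$$

Up to the error term, this is the gain with $C_{k-1}=0$. The second case of (5) shows that WSU encodes the initial states.

Every bit change strictly increases $\rho$, so CADP stops only when no bit changes. The automaton is then at a fixed point, and step bit $u$ of layer $k+1$ tells whether $u_k\ge u$. ∎

### 5.2 Reduction

We may use any ordered state and message sets. Padding with copies of the largest element gives them a common size and preserves monotonicity.

*Proof of Theorem 5.1.* An iteration can be computed in polynomial time from the current policy, which gives membership in PSPACE. There are $4^T$ policies, which gives the upper bound on iterations.

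**The counter.** Take $n$ cells with states $\{0,1,2,3\}$, initially 0, and messages $\{0,1\}$. Cell $k$ is *enabled* if $k=1$ or $u_{k-1}$ is odd. A disabled cell moves to 0 and sends 0. An enabled cell that receives $v$ acts as follows, where cell $n$ always uses $v=1$.

| Old state | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| New state | 1 | $1+v$ | 3 | 3 |
| Message sent | 0 | 0 | 0 | $v$ |

This rule is monotone. After $n$ sweeps, every cell is in state 1.

Now consider any word in $\{1,3\}^n$ whose last 1 is at position $k$. The next sweep changes that 1 to 2. The following sweep changes it to 3 and, if $k<n$, sets cell $k+1$ to 0. This 0 then moves one position to the right per sweep and leaves 1s behind it. Meanwhile, the earlier cells receive message 0 and do not change.

The counter therefore visits all of $\{1,3\}^n$ in lexicographic order and then stops changing. With Lemma 5.2, this gives the lower bound $2^{\Omega(T)}$. Note also that cell $n$ enters state 1 exactly $2^{n-1}$ times, always within four consecutive states $0,1,2,3$.

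**The tape.** Take a deterministic polynomial-space machine and an input. Encode its configuration at time $i$ by symbols $a^i_0,\dots,a^i_{m+1}$ in the standard way, so that

$$
a_k^{i+1}=\Phi(\tau^i_k),\qquad \tau^i_k=(a^i_{k-1},a^i_k,a^i_{k+1}),\qquad 1\le k\le m.
$$

We may assume that $a_0^i=a_1^i=a_{m+1}^i=\#$ and that halting configurations are fixed. We may also assume that the machine accepts exactly when its final $a_2$ is the largest symbol. Choose $n$ polynomially large so that it halts within $2^{n-1}$ steps.

Append $m$ tape cells to the counter. The state of a tape cell is either *blank* or a triple marked *fresh* or *stale*. We call these three possibilities its *mode*. Blank is the smallest state, and the others are ordered lexicographically by triple and then by mark.

Tape cell $k$ starts with the stale triple $\tau_k^0$. A cell holding $\tau$ sends $\Phi(\tau)$. Blank cells and the right boundary send $\#$. The updates are:

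- If the left neighbor is blank, become blank.
- If the left neighbor holds a fresh triple $(\cdot,a,b)$, a blank cell receiving $v$ takes the fresh triple $(a,b,v)$. A nonblank cell takes the largest state; this case will not occur.
- If the left neighbor is stale, keep the current triple and mark it stale. A blank cell remains blank.

Each rule is monotone. The first tape cell treats counter cell $n$ as blank in state 1, as fresh with triple $(\#,\#,\#)$ in state 2, and as stale otherwise.

Modes travel one cell to the right per sweep. Every blank mode is preceded by a stale mode and followed by a fresh one, and fresh modes arise in no other way. Thus, when cell $k$ loads for the $(i+1)$st time, its right neighbor is nonblank and has loaded exactly $i$ times. By induction, its left neighbor holds $\tau_{k-1}^{i+1}$ and it receives $a_{k+1}^{i+1}$. It therefore loads $\tau_k^{i+1}$.

The automaton reaches a fixed point after every tape cell has loaded $2^{n-1}$ times. The first tape cell then holds $(\#,\#,a_2)$ for the halting configuration. Acceptance is a threshold condition on this state, so Lemma 5.2 completes the reduction. ∎

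## 6 Computing Any Local Maximum

The preceding results concern the path that CADP follows. The next theorem applies to every initialization and every algorithm.

**Theorem 6.1.** *Finding a local maximum is PLS-complete for each of the sizes $(3,3,2)$, $(2,3,3)$, and $(2,2,4)$.*

The first action selects a *phase*, which makes one of two copies of a circuit dominate the return. The other copy computes an improved solution at negligible cost. Switching the phase then collects the improvement.

### 6.1 Realizable Objectives

Consider a phase $\phi\in\{1,2\}$ and variables $z_1,\dots,z_N$, each with at most three values. Variable $t$ has a *side* $\sigma_t\in\{1,2\}$ and a number $\eta_t>0$. On each side, $\eta_t$ must be nondecreasing in $t$. Given tables $\ell_t,r_t,c_t^1,c_t^2$, define

$$
F(\phi,z)=\sum_t\alpha_t\Big[\ell_t(z_t)+\sum_{t'>t}c_t^{\sigma_{t'}}(z_t)\,r_{t'}(z_{t'})\Big],
\qquad \alpha_t=\mathbf 1[\sigma_t=\phi]+\eta_t. \tag{6}
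$$

**Lemma 6.2.** *For each of the sizes $(3,3,2)$ and $(2,3,3)$, one can construct in polynomial time an MMDP whose only choices are $\phi,z_1,\dots,z_N$ and which satisfies $M\rho=F+O(\varepsilon)$.*

*Proof.* Unneeded actions duplicate existing ones, and unspecified rewards are zero. The process starts in state 1, and the first action moves it to state $\phi$.

Let $Z_t$ be 1 plus the sum, over both sides, of the most recent $\eta$ on that side up to variable $t$. A side that has not yet appeared contributes zero, so $Z_0=1$. Before variable $t$, insert an uncontrolled step that moves to state $\sigma_t$ with probability $1-Z_{t-1}/Z_t$ and otherwise keeps the state. With only these transitions, state $\sigma_t$ would have probability $\alpha_t/Z_t$ when variable $t$ is chosen.

Model 0 serves as a reference, and side $j$ is assigned to a model $m(j)$. Let $e_s$ denote the unit row vectors, and define $D_t^0=0$ and the following rows.

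- For size $(3,3,2)$, set $m(1)=m(2)=1$ and $D_t^1=c_t^1(e_1-e_3)+c_t^2(e_2-e_3)$.
- For size $(2,3,3)$, set $m(j)=j$ and $D_t^j=c_t^j(e_j-e_{3-j})$.

Each row sums to zero, and coordinate $j$ of $D_t^{m(j)}$ is $c_t^j$.

The variable $z_t$ is the action at state $\sigma_t$. The transition matrix of model $m$ at this step is $I+\varepsilon\Lambda G$, with $\varepsilon D_t^m(z_t)$ added to row $\sigma_t$. Here $G$ has off-diagonal entries 1 and row sums 0, and $\Lambda$ bounds the magnitudes of all entries of the $D_t^m$. These matrices are stochastic for small $\varepsilon$. The reward at state $\sigma_t$ is $Z_tr_t(z_t)/\varepsilon$ in model $m(\sigma_t)$, and $Z_t(\ell_t(z_t)-r_t(z_t)/\varepsilon)$ in model 0.

Let $\beta_t^m$ be $Z_t$ times the state distribution of model $m$ at this step. Expanding in $\varepsilon$ gives

$$
\beta_t^m(\sigma_t)=\alpha_t+O(\varepsilon),\qquad
\beta_t^m-\beta_t^0=\varepsilon\sum_{h<t}\alpha_hD_h^m(z_h)+O(\varepsilon^2).
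$$

Summed over models, the expected reward of this step is thus

$$
\alpha_t\ell_t(z_t)+r_t(z_t)\sum_{h<t}\alpha_hc_h^{\sigma_t}(z_h)+O(\varepsilon).
$$

Summing over $t$ proves the lemma. ∎

### 6.2 Reduction

We reduce from FLIP, which is PLS-complete [10]. Its input is a Boolean circuit computing an integer $\mathrm{val}(w)$ for $w\in\{0,1\}^n$. A solution is a word whose value no single bit flip improves. Let $\mathrm{next}(w)$ be the first improving neighbor of $w$, or $w$ itself if there is none. Build a NAND circuit that computes both $\mathrm{val}$ and $\mathrm{next}$.

A *copy* of this circuit consists of $K$ ordered variables: $n$ input bits, the gates in topological order, and $n$ output bits for $\mathrm{next}$. A gate variable takes a value $z\in\{0,1,2\}$ and outputs $\mathbf 1[z<2]$. Given a source word $w$, each variable has a *correct value*:

- for input bit $j$, it is $w_j$;
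- for a gate, it is the sum of the two bits currently feeding the gate;
- for an output bit, it is the current output of the corresponding gate.

Let $\Delta_i$ be the value of variable $i$ minus its correct value. Then

$$
\sum_{i=1}^K10^{K-i}\Delta_i=E-\langle w\rangle,\qquad \langle w\rangle=\sum_{j=1}^n10^{K-j}w_j,
$$

where $E$ is a sum of integer-valued functions of single variables of the copy. The value $V$ reported by the copy's gates is also such a sum. If every variable is correct, then $E=\langle w\rangle$, $V=\mathrm{val}(w)$, and the output is $\mathrm{next}(w)$.

**Lemma 6.3.** *If a copy is not correct for $w$, changing one of its variables by one unit strictly decreases $(E-\langle w\rangle)^2$. If $w'\ne w$, flipping one bit of $w'$ strictly decreases $(\langle w'\rangle-\langle w\rangle)^2$.*

*Proof.* Move the first incorrect variable $i$ one unit toward its correct value. Earlier errors remain zero, and later errors always have magnitude at most 2. In units of $10^{K-i}$, the quantity $|E-\langle w\rangle|$ is at least $|\Delta_i|-\frac29$ before the change and at most $|\Delta_i|-1+\frac29$ afterward. The second statement has the same proof. ∎

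*Proof of Theorem 6.1.* Returns are computable in polynomial time and have a common denominator with polynomially many bits. Each policy has polynomially many neighbors. The problem is therefore in PLS.

For hardness, take two copies with forms $E_i,V_i$ and two additional $n$-bit words $x,y$. Call the outputs of copies 1 and 2 $x^+$ and $y^+$. For a small $\omega>0$, arrange the variables in the following time order.

| Block | $y$ | Copy 1 | Copy 2 | $x$ |
|---|---|---|---|---|
| Side | 2 | 1 | 2 | 1 |
| $\eta$ | $\omega^3$ | $\omega^3$ | $\omega^3+\omega^2$ | $\omega^3+\omega^2$ |
| Sum of $r_t$ over the block | $-\langle y\rangle$ | $E_1$ | $E_2$ | $-\langle x\rangle$ |

Set $c_t^{\sigma_t}=-2r_t$. Set $\ell_t=-r_t^2$, and for a variable of copy $i$ add $\omega$ times its summand in $V_i$. The entries $c_t^{3-\sigma_t}$ vanish except on output bits. For bit $j$ of $x^+$, put $c^2(z)=2\omega^210^{K-j}z$. For bit $j$ of $y^+$, put $c^1(z)=-2\omega^210^{K-j}z$.

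Let $H_t$ be the sum of $r_{t'}$ over the later variables on the side of $t$. The terms $-r_t^2-2r_tH_t=H_t^2-(r_t+H_t)^2$ telescope within each block. With $\kappa_i=\mathbf 1[\phi=i]+\omega^3$, equation (6) becomes

$$
\begin{aligned}
F={}&-\kappa_1(E_1-\langle x\rangle)^2-\omega^2\langle x\rangle^2+\kappa_1\big(\omega V_1+2\omega^2\langle x^+\rangle E_2\big)\\
&-\kappa_2(E_2-\langle y\rangle)^2-\omega^2E_2^2+(\kappa_2+\omega^2)\big(\omega V_2+2\omega^2\langle y^+\rangle\langle x\rangle\big).
\end{aligned}
$$

This is a polynomial in $\omega$ with integer coefficients of magnitude $2^{\mathrm{poly}}$. Choose $\omega=2^{-\mathrm{poly}}$ so that the lowest differing coefficient decides every comparison. Then choose $\varepsilon$ in Lemma 6.2 so that every strict improvement of $F$ improves $\rho$. Every local maximum of the MMDP is now a local maximum of $F$. Fix one, and consider the two phases.

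*Phase 1.* Here

$$
F=-(E_1-\langle x\rangle)^2+\omega V_1+\omega^2\big[\langle x^+\rangle^2-\langle x\rangle^2-(E_2-\langle x^+\rangle)^2\big]+O(\omega^3).
$$

Lemma 6.3, applied to the constant term, shows that copy 1 is correct for $x$. Copy 2 first appears at order $\omega^2$, so it is correct for $x^+=\mathrm{next}(x)$. The word $y$ appears only in $-\omega^3(E_2-\langle y\rangle)^2$, so $y=\mathrm{next}(x)$.

Switching the phase therefore leaves the constant term at zero. It changes the coefficient of $\omega$ from $\mathrm{val}(x)$ to $\mathrm{val}(\mathrm{next}(x))$. Since the switch is not an improvement, $x$ solves FLIP.

*Phase 2.* Here

$$
F=-(E_2-\langle y\rangle)^2+\omega V_2+\omega^2\big[\langle y^+\rangle^2-E_2^2-(\langle x\rangle-\langle y^+\rangle)^2\big]+O(\omega^3).
$$

Copy 2 is correct for $y$, and the term of order $\omega^2$ forces $x=\mathrm{next}(y)$. Copy 1 first appears in $-\omega^3(E_1-\langle x\rangle)^2$, so it is correct for $x$. Considering a phase switch as before shows that $y$ solves FLIP.

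*Two actions.* For size $(2,2,4)$, replace each gate variable by two consecutive bits $(z',z'')$. Its value is $z'+z''$ and its output is $1-z''$. Apply the two-state construction, which now needs only two actions.

Add a fourth model that penalizes the pattern $(0,1)$. In this model, the uncontrolled step before $z'$ moves to the decision state. The process stays there until $z''$ is chosen exactly when $z'=0$. Choosing $z''=1$ there incurs a penalty larger than the range of the other models' total return.

A local maximum thus uses only the patterns $00$, $10$, and $11$. Every one-unit change in Lemma 6.3 is a single flip among these patterns, so the argument above applies. ∎

Time dependence can be confined to the rewards.

**Corollary 6.4.** *Finding a local maximum is PLS-complete for MMDPs of size $(12,9,2)$ with stationary transitions.*

*Proof.* Start with an instance of size $(3,3,2)$ and add nine auxiliary states $(s,a)$. At an original state $s$, action $a\le3$ moves to $(s,a)$, and the other actions stay at $s$. At an auxiliary state, the actions are the pairs $(j_1,j_2)\in[3]^2$. In model $m$, such an action moves to $j_m$ with probability $\frac13$ and otherwise stays.

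Every distribution $p$ on three states can be written as $\frac13e_j+\frac23p'$ for a distribution $p'$. Repeating this decomposition in each model gives $h$ actions at $(s,a)$ that reproduce any prescribed pair of transition rows, up to a residual mass of $(2/3)^h$.

Replace each original time step by $h+1$ steps. In the first, allow the three original actions at original states, with their original rewards, and one fixed action elsewhere. In the remaining $h$ steps, allow only staying at original states and only the constructed sequence at auxiliary states. These other allowed actions give no reward.

Mix the initial distribution and every transition row with the uniform distribution at rate $2^{-h}$. Every state now has positive probability at every time. Give each disallowed action at time $t$ a penalty exceeding the sum of the penalties at later times plus the range of the total original reward. Polynomially many bits suffice, and (1) shows that a local maximum uses only allowed actions.

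On allowed policies, the return differs from the original return by at most $2^{\mathrm{poly}}(2/3)^h$ times a polynomial in $h$. Distinct original returns differ by at least $2^{-\mathrm{poly}}$. For a polynomially large $h$, every strict improvement is therefore preserved. Each local maximum of the new instance gives one of the original instance. ∎

## 7 Conclusions and Future Work

Fixing the numbers of states, actions, and models does not make local optimization of MMDPs easy. CADP needs exponentially many iterations on an open set of stationary instances, and its output is PSPACE-complete at the smallest nontrivial size. At slightly larger sizes, a polynomial-time method with the same local guarantee would solve every problem in PLS.

These are worst-case results and are consistent with the fast convergence observed in [1]. Theorem 4.1 uses a small discount factor, and the reductions use numbers with polynomially many digits. Two questions remain open. One is whether a local maximum can be found in polynomial time when there are only two states and two models. The other is which conditions on a family of models guarantee that CADP converges quickly.

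## References

1. X. Su. *Efficient Algorithms for Mitigating Uncertainty and Risk in Reinforcement Learning.* PhD dissertation, University of New Hampshire, 2025. arXiv:2510.17690.
2. X. Su and M. Petrik. Solving multi-model MDPs by coordinate ascent and dynamic programming. *UAI*, 2023.
3. L. Steimle, D. Kaufman, and B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.
4. P. Buchholz and D. Scheftelowitsch. Computation of weighted sums of rewards for concurrent MDPs. *Mathematical Methods of Operations Research*, 2019.
5. J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
6. H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
7. J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
8. M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. *STOC*, 2023.
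9. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.
10. D. Johnson, C. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 1988.
11. E. Tewolde et al. Imperfect-recall games: Equilibrium concepts and their complexity. *IJCAI*, 2024.
12. A. Kaznatcheev, D. Cohen, and P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 2020.
13. D. Cohen, M. Cooper, A. Kaznatcheev, and M. Wallace. Steepest ascent can be exponential in bounded treewidth problems. *Operations Research Letters*, 2020.
14. P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 1996.
15. M. Krentel. Structure in locally optimal solutions. *FOCS*, 1989.
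16. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 1991.
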